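\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bhat}{\widehat{\bm b}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A short proof of the norm-equation theorem\\
for structured group-penalized regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block updates in group-penalized regression usually have no closed form when
the predictors in a group are correlated. Yu and Jin showed that, for any
finite, nonnegative, convex and positively homogeneous within-group penalty,
a nonzero update is determined by the unique root of a scalar equation
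$\psi(a)=\tau$. Their two proofs establish the monotonicity, continuity and
endpoint limits of $\psi$, using Yosida theory or subsequence arguments, and
then deduce that a root exists. We give a shorter proof of the whole theorem
by writing down the inverse of $\psi$. The inverse is the group penalty level
divided by the norm of the block minimizer, and it is strictly increasing
because a larger penalty cannot enlarge that norm. Thus $\psi$, unless it
vanishes identically, is an increasing bijection between two intervals, and
the required properties follow together. The Gram matrix may be singular,
and the penalty need not be symmetric.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Group penalties allow a regression fit to keep or discard whole sets of
predictors. The basic example is the group lasso \citep{yuan2006}. A second
penalty can be added to obtain sparsity \citep{simon2013} or fusion
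\citep{beer2019} inside the retained groups. Block coordinate descent for
these estimators repeatedly minimizes the sum of a quadratic, a within-group
penalty and a multiple $\tau$ of the Euclidean norm.

For the group lasso, \citet{puig2009} and \citet{foygel2010} reduce this
block problem to an equation in one variable. The latter authors also treat
the sparse-group lasso, at the cost of a search over sign vectors.
\citet[Theorem~1]{yu2026} remove that search and allow a general convex,
positively homogeneous penalty. They replace the Euclidean norm by a ridge
term of weight $a$, denote the resulting minimizer by $\bm b(a)$, and recover
the update from the norm equation $\psi(a)=a\|\bm b(a)\|_2=\tau$.

Yu and Jin prove their theorem twice. The first proof identifies $\psi$ with
the norm of a Yosida approximation and takes its continuity, monotonicity and
limit at infinity from the theory of maximal monotone operators
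\citep{brezis1973}. The second derives these three properties one at a time,
using the monotonicity and closed graph of the subdifferential and two
subsequence arguments. Both add an estimate for the limit at zero and obtain
the root from the intermediate value theorem. We know of no other proof of
the full statement.

Our proof starts from the root. If the block minimizer $\bhat_\tau$ is
nonzero, its optimality condition shows that $a=\tau/\|\bhat_\tau\|_2$ solves
the norm equation. The key step is to regard this number as a function of
$\tau$. The numerator increases and the denominator does not, so the function
is strictly increasing. It is also the inverse of $\psi$. No separate
analysis of $\psi$, or of the convergence of $\bm b(a)$, is then needed.

The ingredients are known. The formula for the root appears in
\citet{yu2026}, where it is used at a fixed $\tau$ to prove uniqueness. The
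equivalence of penalizing by a norm and by its square is standard
\citep{bach2012}. The closest precedent for our use of it is
\citet[Section~2.5]{bungert2019}, who relate the solution paths for different
powers of a Hilbert norm by a change of parameter, in inverse problems with
an absolutely one-homogeneous regularizer. Their Lemma~2.7 records the
familiar monotonicity of a penalty along its solution path. The observation
that two block minimizers must lie on one ray is used by
\citet[Theorem~1]{foygel2010} and by \citet{yu2026}. Our contribution is to
show that these elementary facts already imply the entire theorem. Each of
them is proved below.

We write $\|\cdot\|_2$ for the Euclidean norm, $\mathbb B$ for its closed
unit ball, $\dist$ for the associated distance to a set, and $\partial f$ for
the subdifferential of a convex function $f$. By definition, $\bm x$
minimizes $f$ exactly when $\bm0\in\partial f(\bm x)$. We use the following
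textbook facts \citep[Corollary~10.1.1 and Theorems~23.4, 23.8
and~25.1]{rockafellar1970}. A finite convex function on $\mathbb R^m$ is
continuous. Its subdifferential is nonempty and compact at every point, and
consists of the gradient where that exists. Two such functions satisfy
$\partial(f_1+f_2)=\partial f_1+\partial f_2$. The subdifferential of
$\|\cdot\|_2$ is $\{\bm x/\|\bm x\|_2\}$ at $\bm x\ne\bm0$ and $\mathbb B$ at
the origin.

\section{Exact block updates and the inverse of the norm equation}
\label{sec:norm_equation}

\subsection{The block problem at a varying penalty level}
\label{subsec:block}

Consider a group with design matrix $\bm X_j\in\mathbb R^{n\times m}$ and
partial residual $\bm r_j$, and put $\bm M=\bm X_j^\top\bm X_j/n$ and
$\bm z=\bm X_j^\top\bm r_j/n$. At penalty level $\tau$, its update minimizes
\begin{equation}
\label{eq:block}
\Phi_\tau(\bm b)=g(\bm b)+\tau\|\bm b\|_2,
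\qquad
g(\bm b)=\frac12\bm b^\top\bm M\bm b-\bm z^\top\bm b+R(\bm b),
\end{equation}
over $\bm b\in\mathbb R^m$, where $R$ is the within-group penalty. We use the
notation $\Phi_\tau$ for all $\tau\ge0$. The following conditions are those
of \citet[Theorem~1]{yu2026}; closedness of $R$, which they also list, is
automatic.

\begin{assumption}
\label{ass:basic}
The matrix $\bm M$ is symmetric and positive semidefinite, and
$\bm z\in\operatorname{range}(\bm M)$. The function
$R:\mathbb R^m\to[0,\infty)$ is convex and satisfies $R(s\bm b)=sR(\bm b)$
for all $s\ge0$ and $\bm b\in\mathbb R^m$.
\end{assumption}

Set
\[
d=\dist\{\bm z,\partial R(\bm0)\}\in[0,\infty).
\]
The first lemma describes how the block solution depends on $\tau$.

\begin{lemma}
\label{lem:block}
Let Assumption~\ref{ass:basic} hold.
\begin{enumerate}
\item[(i)] For $\tau>0$, the function $\Phi_\tau$ has exactly one minimizer
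$\bhat_\tau$.
\item[(ii)] For $\tau\ge0$, the origin minimizes $\Phi_\tau$ if and only if
$d\le\tau$.
\item[(iii)] The norm $\|\bhat_\tau\|_2$ is nonincreasing in $\tau>0$.
\end{enumerate}
\end{lemma}

Each part takes a few lines, given in Supplementary
Section~\ref{supsec:lemma}.

For $a>0$, define the inner solution and the scalar function by
\begin{equation}
\label{eq:inner}
\bm b(a)=\argmin_{\bm u\in\mathbb R^m}
\Bigl\{g(\bm u)+\frac a2\|\bm u\|_2^2\Bigr\},
\qquad
\psi(a)=a\|\bm b(a)\|_2 .
\end{equation}
The objective is continuous and strongly convex, so $\bm b(a)$ exists and is
unique. The next lemma links \eqref{eq:inner} to \eqref{eq:block}.

\begin{lemma}
\label{lem:match}
Let Assumption~\ref{ass:basic} hold, and let $a>0$ and
$\bm x\in\mathbb R^m$. Then $\bm x=\bm b(a)$ if and only if $\bm x$ minimizes
$\Phi_\tau$ at the level $\tau=a\|\bm x\|_2$.
\end{lemma}

Indeed, at this level the functions $\tau\|\cdot\|_2$ and
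$a\|\cdot\|_2^2/2$ have the same subdifferential $\{a\bm x\}$ at $\bm x$.
This includes $\bm x=\bm0$, where $\tau=0$. By the sum rule, each of the two
statements is therefore equivalent to $\bm0\in\partial g(\bm x)+a\bm x$,
which proves the lemma.

\subsection{The norm equation and its inverse}
\label{subsec:inverse}

Parts (i)--(iv) below are Theorem~1 of \citet{yu2026}. The final assertion is
the form in which we prove it.

\begin{theorem}
\label{thm:norm_equation}
Let Assumption~\ref{ass:basic} hold.
\begin{enumerate}
\item[(i)] On $(0,\infty)$, $\psi$ is continuous and nondecreasing.
\item[(ii)] We have $\lim_{a\downarrow0}\psi(a)=0$ and
$\lim_{a\to\infty}\psi(a)=d$.
\item[(iii)] For $\tau>0$, $\bhat_\tau=\bm0$ if and only if $d\le\tau$.
\item[(iv)] For $0<\tau<d$, the equation $\psi(a)=\tau$ has exactly one root
$a^*>0$, and $\bhat_\tau=\bm b(a^*)$.
\end{enumerate}
More precisely, $\psi$ vanishes identically if $d=0$. If $d>0$, it is a
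strictly increasing bijection from $(0,\infty)$ onto $(0,d)$, with inverse
\begin{equation}
\label{eq:inverse}
\alpha(\tau)=\frac{\tau}{\|\bhat_\tau\|_2},\qquad 0<\tau<d .
\end{equation}
\end{theorem}

Lemma~\ref{lem:block} makes $\alpha$ well defined and strictly increasing,
and the two directions of Lemma~\ref{lem:match} show that $\alpha$ and $\psi$
undo each other. An increasing bijection between open intervals is
continuous, and its endpoint limits are the ends of its range. The full proof
is in Supplementary Section~\ref{supsec:theorem}.

Group soft thresholding illustrates the formula. If $R=0$, $\bm z\ne\bm0$ and
$\bm M=c\bm I_m$ with $c>0$, then $d=\|\bm z\|_2$ and
$\|\bhat_\tau\|_2=(d-\tau)/c$ for $0<\tau<d$. Hence
$\alpha(\tau)=c\tau/(d-\tau)$, whose inverse is $\psi(a)=ad/(c+a)$.

\section{Discussion}
\label{sec:discussion}

Both proofs of \citet{yu2026} already use the existence and uniqueness of the
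block minimizer, the test for a zero block and the agreement of the two
optimality conditions. Our only further ingredient is
Lemma~\ref{lem:block}(iii), obtained by adding two inequalities. An analogous
comparison is the first step of their direct proof. The inverse
\eqref{eq:inverse} replaces everything else: the rest of the monotonicity
argument, the continuity argument, the two endpoint calculations and the
appeal to the intermediate value theorem. Compactness is needed only to
ensure that minima are attained.

The proof also isolates the role of each hypothesis. The range condition and
the nonnegativity of $R$ serve only to bound $g$ from below. Positive
homogeneity is used once, to show that the block minimizer is unique, and it
cannot simply be dropped. For example, take $m=1$, $M=z=0$ and
$R(b)=\max(1-b,0)+\max(2-b,0)$. Then $d=2$ and $b(a)=1/a$ for $1/2<a<1$, so
every point of that interval solves $\psi(a)=1$.

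\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\renewcommand{\theHequation}{supp.\arabic{equation}}

\begin{center}
{\Large\bfseries Supplementary material}
\end{center}

Section~\ref{supsec:lemma} proves Lemma~\ref{lem:block}, and
Section~\ref{supsec:theorem} combines it with Lemma~\ref{lem:match} to prove
Theorem~\ref{thm:norm_equation}.

\section{Proofs for the block problem and the norm equation}

\subsection{Proof of Lemma~\ref{lem:block}}
\label{supsec:lemma}

(i) Write $\bm z=\bm M\bm w$. Completing the square and using $R\ge0$ gives
$g\ge-\bm w^\top\bm M\bm w/2$. Thus the continuous function $\Phi_\tau$ tends
to infinity as $\|\bm b\|_2\to\infty$, and it has a minimizer.

Suppose that $\bm x\ne\bm y$ are both minimizers. By convexity, $\Phi_\tau$
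is constant on the segment joining them. Since $g$ is convex, the value at
the midpoint forces $\|\bm x+\bm y\|_2=\|\bm x\|_2+\|\bm y\|_2$. The segment
therefore lies on a ray $\{s\bm v:s\ge0\}$ with $\|\bm v\|_2=1$. On this ray,
\[
\Phi_\tau(s\bm v)
=\frac{s^2}{2}\bm v^\top\bm M\bm v+s\{R(\bm v)-\bm z^\top\bm v+\tau\}
\]
is a polynomial in $s$. It is constant on an interval of positive length and
tends to infinity, which is impossible.

(ii) We have $\partial\Phi_\tau(\bm0)=\partial R(\bm0)-\bm z+\tau\mathbb B$.
Since $\partial R(\bm0)$ is nonempty and compact, this set contains $\bm0$
exactly when $d\le\tau$.

(iii) For $0<\sigma<\tau$, add the inequalities
$\Phi_\sigma(\bhat_\sigma)\le\Phi_\sigma(\bhat_\tau)$ and
$\Phi_\tau(\bhat_\tau)\le\Phi_\tau(\bhat_\sigma)$. The values of $g$ cancel,
leaving $(\tau-\sigma)(\|\bhat_\tau\|_2-\|\bhat_\sigma\|_2)\le0$.
\qed

\subsection{Proof of Theorem~\ref{thm:norm_equation}}
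\label{supsec:theorem}

Part (iii) is immediate from Lemma~\ref{lem:block}(i) and (ii). If $d=0$, the
origin minimizes $\Phi_0$, so Lemma~\ref{lem:match} gives $\bm b(a)=\bm0$ for
every $a>0$. Then $\psi\equiv0$, parts (i) and (ii) hold, and (iv) is
vacuous.

Now let $d>0$. By Lemma~\ref{lem:block}, $\|\bhat_\tau\|_2$ is positive and
nonincreasing on $(0,d)$. Hence \eqref{eq:inverse} defines a strictly
increasing map $\alpha:(0,d)\to(0,\infty)$. For $0<\tau<d$,
Lemma~\ref{lem:match} with $\bm x=\bhat_\tau$ and $a=\alpha(\tau)$ gives
\begin{equation}
\label{eq:right_inverse}
\bm b\{\alpha(\tau)\}=\bhat_\tau,
\qquad
\psi\{\alpha(\tau)\}=\tau .
\end{equation}

In the other direction, let $a>0$ and put $\tau=\psi(a)$. By
Lemma~\ref{lem:match}, $\bm b(a)$ minimizes $\Phi_\tau$. It is nonzero, since
otherwise $\tau=0$ and Lemma~\ref{lem:block}(ii) would give $d=0$. Thus
$\tau>0$ and $\bhat_\tau=\bm b(a)\ne\bm0$. By part (iii) we have $\tau<d$,
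and
\[
\alpha\{\psi(a)\}=\frac{a\|\bm b(a)\|_2}{\|\bm b(a)\|_2}=a .
\]
Therefore $\psi=\alpha^{-1}$ is a strictly increasing bijection from
$(0,\infty)$ onto $(0,d)$. Together with \eqref{eq:right_inverse}, this
proves (iv). The endpoint limits of an increasing function are the infimum
and supremum of its range, which proves (ii). Finally, a discontinuity of an
increasing function is a jump and leaves a gap in its range. The range
$(0,d)$ has no gap, which proves (i).
\qed

\end{document}
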